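# Logarithmic time grids for the production planning of continuous processes with a bounded number of campaigns

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time mixed-integer programming (MIP) formulations for continuous processes can be tightened by shortening the planning period, but the required number of periods can be exponential in the size of the data. We ask how many periods are needed if their lengths may differ but must be fixed in advance. We consider an interval between two deliveries, in a plant with fixed rates, finite storage, and no changeover times or costs. For $E\ge2$ and $L\ge E^2$, we construct a single grid of $O(E\log^2E\,\log L)$ periods that serves every such plant. Any schedule with at most $E$ plant-wide campaigns on $L$ equal periods can be rearranged to fit this grid, with exactly the same production totals and no violation of inventory bounds. We prove that the construction is optimal within a factor $O(\log E)$. For fixed $E$, the minimum number of periods is therefore $\Theta(\log L)$. The lower bound also shows that inventory constraints increase this number by an unbounded factor as $E$ and $L$ grow.

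*Keywords:* Production planning; Mixed-integer programming; Non-uniform time grids; Continuous processes

## 1. Introduction

The size and the quality of a discrete-time formulation both depend on its time grid. Maravelias and Papalamprou (2009) studied this dependence for a state-task network model (Kondili, Pantelides, & Sargent, 1993) of continuous processes. They divided the constraints into two sets. For integral data, they proved that the matrix of the second set is κ-regular and that a suitable period length makes its polyhedron integral. Divisibility conditions of this kind can, however, call for a very large number of periods.

Unequal periods are a natural remedy. Velez and Maravelias (2013, 2015) generate multiple non-uniform grids from the problem data, and prove that their formulation attains the optimum of an arbitrarily fine single grid. Other methods add time points while an instance is being solved (Boland, Hewitt, Marshall, & Savelsbergh, 2017; Stevenson, Fukasawa, & Ricardez-Sandoval, 2020). Geometric grids have logarithmic size but yield approximations (Hall, Schulz, Shmoys, & Wein, 1997). Rounding a relaxed schedule on a given grid leaves a state error of the order of the longest period (Sager, Bock, & Diehl, 2012). To our knowledge, no earlier result gives a grid of logarithmic size that preserves both production totals and inventory bounds exactly.

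Here we show that such a grid exists when the number of campaigns to be reproduced is bounded, and that it can be chosen without knowing the plant. The grid generally misses the switching times of the original schedule. The campaigns are instead cut into pieces and interleaved. The difficulty is to do this when tanks start empty and no unit has time to spare.

Section 2 gives background. Section 3 states the problem and the main theorem, and reduces all plants to a serial line. The grid is constructed in Section 4, and the lower bound is proved in Section 5. Section 6 contains a geometric illustration and consequences for planning models.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $i\in\mathbf I,\ j\in\mathbf J,\ k\in\mathbf K$ | Tasks, units, chemicals |
| $\mathbf I_j$ | Tasks of unit $j$; these sets partition $\mathbf I$ |
| $\mathbf I_{k+}/\mathbf I_{k-}$ | Tasks producing/consuming chemical $k$ |
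| $\rho_i,\ \sigma_k,\ \zeta_k$ | Rate, initial inventory, storage capacity |
| $\eta,\ \Delta_n$ | Length of the interval, length of period $n$ |
| $W_{in}$ | 1 if task $i$ runs in period $n$ |
| $S_{kn}$ | Inventory of chemical $k$ after period $n$ |
| $L,\ E$ | Number of equal periods, bound on the number of campaigns |

## 2. Background

### 2.1. Preliminaries

We write $\log$ for the logarithm to base 2. Powers of two may have negative exponents. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2. Equal periods

Suppose that an interval of length 1 is divided into $L$ equal periods. A task with integer rate $\rho_i$ can process exactly one unit of material only if $\rho_i$ divides $L$. If this is to be possible for every task, $L$ must be a multiple of $\operatorname{lcm}(\boldsymbol\rho)$. This number can be exponential in the encoding length of the rates, whereas its logarithm is at most $\sum_i\log\rho_i$.

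### 2.3. Exact change

The closest combinatorial result concerns the *k-payment problem* (Patt-Shamir, Tsiounis, & Frankel, 2000). A budget $L$ can be divided into $O(E\log L)$ coins so that any $E$ integer payments with sum $L$ can be made exactly. Periods correspond to coins and campaigns to payments. Coins can be used in any order, however, while periods occur in a fixed order and inventories must be feasible after each one.

Our construction uses only the familiar case of two payments.

**Lemma 1.** *Let $M$ be a positive integer multiple of $\delta$. Then $M$ can be divided into at most $\log(M/\delta)+1$ multiples of $\delta$ whose subset sums include every multiple of $\delta$ in $[0,M]$.*

*Proof.* Let $r=\lfloor\log(M/\delta)\rfloor$. Take $\delta,2\delta,\dots,2^{r-1}\delta$ and the remainder, which lies in $[\delta,2^r\delta]$. ∎

Consecutive periods with these lengths form a *round* of length $M$.

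## 3. Problem statement

### 3.1. MIP formulation

Consider an interval of length $\eta$ with no deliveries in its interior. A *grid* is a sequence of positive real numbers $\Delta_1,\dots,\Delta_N$ with sum $\eta$. A *schedule* on this grid is a solution of

$$\sum_{i\in\mathbf I_j}W_{in}\le1,\qquad W_{in}\in\{0,1\},\tag{1}$$

$$S_{kn}=S_{k,n-1}+\Delta_n\Big(\sum_{i\in\mathbf I_{k+}}\rho_iW_{in}-\sum_{i\in\mathbf I_{k-}}\rho_iW_{in}\Big),\qquad S_{k0}=\sigma_k,\tag{2}$$

$$0\le S_{kn}\le\zeta_k\qquad(n=0,\dots,N).\tag{3}$$

Inventories change linearly within a period, so they satisfy the bounds at all times.

The *plan* of a schedule is the vector of totals $X_i=\rho_i\sum_n\Delta_nW_{in}$. It determines the final inventories and the processing cost. A *campaign* is a maximal run of periods in which the whole vector $(W_{in})_{i\in\mathbf I}$ is constant. A run in which the plant is idle also counts as a campaign.

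### 3.2. Universal grids

**Definition 1.** A grid is *$(E,L)$-universal* if, for every plant and all data, every schedule with at most $E$ campaigns on $L$ equal periods has the same plan as some schedule on this grid. The smallest number of periods in such a grid is $N(E,L)$.

The new schedule may have more than $E$ campaigns.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $E\ge2$ and $L\ge E^2$,*

$$c\,E\Lambda\log L\ \le\ N(E,L)\ \le\ C\,E\Lambda\log L\,\log E,\qquad\text{where }\Lambda=\log\min\{E,\log L\}.$$

Until Section 6.2, time is scaled so that $\eta=L$.

### 3.3. Reduction to a serial line

A *line* is a sequence of $m\le E$ positive integers $\tau_1,\dots,\tau_m$ with sum $L$. It has stages $1,\dots,m$ and buffers $1,\dots,m+1$. Initially, buffer 1 holds one unit of material and the others are empty. Running stage $e$ for time $t$ moves the amount $t/\tau_e$ from buffer $e$ to buffer $e+1$.

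Let $u_e$ be the amount that has passed stage $e$. The buffers are nonnegative exactly when

$$1\ge u_1\ge u_2\ge\dots\ge u_m\ge0.\tag{4}$$

A grid *serves* the line if each period can be assigned to one stage so that (4) always holds and the final state is $\boldsymbol u=(1,\dots,1)$.

**Proposition 1.** *A grid is $(E,L)$-universal if and only if it serves every line.*

*Proof.* Suppose that the grid serves every line. Take a schedule on the uniform grid with campaigns of lengths $\tau_1,\dots,\tau_m$. Let $\boldsymbol s^e$ be its inventory vector after campaign $e$, with $\boldsymbol s^0=\boldsymbol\sigma$. In each period assigned to stage $e$, run the tasks of campaign $e$. This preserves the plan. With $u_0=1$ and $u_{m+1}=0$, the inventory vector at any time is

$$\boldsymbol s^0+\sum_{e=1}^mu_e(\boldsymbol s^e-\boldsymbol s^{e-1})=\sum_{e=0}^m(u_e-u_{e+1})\,\boldsymbol s^e.$$

By (4), this is a convex combination of vectors satisfying (3).

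Conversely, a line is itself a plant with one unit. Task $e$ converts chemical $e$ into chemical $e+1$ at rate $1/\tau_e$, and all storage capacities are 1. Running the tasks one after another gives $m$ campaigns and $X_e=1$ for all $e$. Any schedule with this plan has no idle period, and (3) gives (4). ∎

## 4. Construction of the grid

Every period must be used in full, so some stage must always have enough feed to absorb the periods that no other stage can take. The grid has three parts. The first builds up such reserves, the last is its mirror image, and the middle part joins them exactly.

Put $\ell=\lceil\log L\rceil$ and $P_e=\tau_1+\dots+\tau_e$, with $P_0=0$. Let $H$ be the least power of two with $H\ge\lceil\log E\rceil$. All rounds use the same power of two $\delta$, which is fixed in Section 4.4.

### 4.1. Jobs

An *operation* runs one stage for a positive multiple of $\delta$. A *job* is a list of operations, together with material set aside in the buffers that suffices to perform them in order. Jobs with separate material can be interrupted and interleaved freely without violating (4).

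**Lemma 2.** *Let $J_0,\dots,J_G$, with $G\ge1$, be jobs with separate material, where $J_g$ has $f_g$ operations and total duration $w_g$. Suppose that $f_G=1$ and*

$$w_g>(f_{g-1}+f_g)M\qquad(g=1,\dots,G).$$

*Then any sequence of rounds, each of length at most $M$ and of total length $T\le\sum_gw_g$, can be assigned entirely to these jobs. If also $T\ge w_0+M\sum_gf_g$, the assignment completes $J_0$.*

*Proof.* At the start of a round, call an unfinished job *ready* if the remaining duration of its current operation is at least the length of the round. Let $J_g$ be the first ready job.

- If $J_g$ is the first unfinished job, give it the whole round.
- Otherwise, use Lemma 1 to share the round: $J_{g-1}$ completes its current operation and $J_g$ receives the rest.

We show by induction that jobs finish in order of their indices and that $J_G$ is always ready. These facts make the rule well defined.

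Let $g\ge1$. Up to and including the round in which $J_{g-1}$ finishes, $J_g$ receives time only in shared rounds. Each of these completes an operation of $J_{g-1}$ or of $J_g$. Hence $J_g$ receives at most $(f_{g-1}+f_g)M<w_g$ and remains unfinished.

While $J_{G-1}$ is unfinished, $J_G$ has received at most $f_{G-1}M$, so it is ready. Afterwards it is the only unfinished job, and it is ready because $T\le\sum_gw_g$.

Finally, suppose that $J_0$ is unfinished at the end. Then every round was given wholly to $J_0$ or completed an operation, so $T<w_0+M\sum_gf_g$. ∎

### 4.2. Charges

A *block* $\mathbf B$ is a nonempty set of consecutive stages, and $\tau(\mathbf B)=\sum_{e\in\mathbf B}\tau_e$. Its *entry* is the buffer before its first stage, and its *exit* is the buffer after its last stage.

Put $\mathbf B_1=\mathbf B$. While $|\mathbf B_g|>1$, divide $\mathbf B_g$ into two blocks whose sizes differ by at most one, and let $\mathbf B_{g+1}$ be one with the larger average of $\tau_e$. The chain ends with a single stage $\mathbf B_G$, and

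$$G-1\le H,\qquad|\mathbf B_{g-1}|\le3|\mathbf B_g|,\qquad\sum_g|\mathbf B_g|\le3|\mathbf B|,\qquad\frac{\tau(\mathbf B_g)}{|\mathbf B_g|}\ge\frac{\tau(\mathbf B)}{|\mathbf B|}.$$

**Definition 2.** Let $\lambda$ be a power of two. A *charge* of size $\lambda$ on $\mathbf B$ consists of a main lot $\lambda_1=\lambda$ at the entry of $\mathbf B$, and auxiliary lots $\lambda_g=\lambda/(16H)$ at the entries of $\mathbf B_g$ for $g\ge2$. The charge has *order $x$* if $\lambda\tau(\mathbf B)\ge2^x$.

The auxiliary lots total at most $\lambda/16$. A charge defines jobs $J_1,\dots,J_G$, where $J_g$ carries lot $\lambda_g$ through $\mathbf B_g$. Together with a further job $J_0$, these satisfy the hypothesis of Lemma 2 provided that

$$\lambda\tau(\mathbf B)>(f_0+|\mathbf B|)M\quad\text{and, if }|\mathbf B|\ge2,\quad\lambda\tau(\mathbf B)>64H|\mathbf B|M.\tag{5}$$

Indeed, the second inequality gives $w_g>4|\mathbf B_g|M$ for $g\ge2$.

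For integers $x$ and $a,b\ge0$, an *$(x,a,b)$-step* is defined as follows. If $a=b=0$, it is one period of length $2^x$. Otherwise it consists of $R$ rounds of length $2^x/R$, where $R$ is the least power of two with $R\ge256(a+Hb)$.

**Lemma 3.** *Suppose that a block of at most $b+1$ stages has a charge of order $x$. Let $J_0$ be a job with separate material, at most $a$ operations, and duration at most $2^{x-1}$. Then an $(x,a,b)$-step can be assigned so that $J_0$ is completed and only the material of $J_0$ and of the charge moves.*

*Proof.* If $a=b=0$, then $J_0$ is empty and the single charged stage takes the period.

Otherwise $R>a+b+1$. If $|\mathbf B|\ge2$, then $|\mathbf B|\le2b$ and so $R>64H|\mathbf B|$. Thus (5) holds with $M=2^x/R$. We also have $T=2^x\le w_1$, and there are at most $a+3b+3\le R/2$ operations. Lemma 2 applies and completes $J_0$. ∎

### 4.3. Start-up

We now spend each charge to create one of higher order. New material is *drawn* from the untouched stock in buffer 1, and leftovers stay where they are. The total drawn will be less than $1/4$, so this stock never runs out.

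Let $q_0$ be the least power of two with $q_0\ge16\min\{\ell,E^3\}$.

**Lemma 4.** *There is a sequence of $O(E\ell)$ periods, independent of the line, that can be assigned so as to create a charge of order $\ell-2q_0$. At most $1/16+1/64$ is drawn.*

*Proof.* Setting aside $1/16$ in buffer 1 gives a charge of order $-4$ on stage 1. This suffices if $\ell\le E^3$.

Otherwise, suppose that a single stage has a charge of order $x$, and that $d=\ell-x>32E^3$. Put $b=\lfloor d/(8E^2)\rfloor$ and $\nu=bE$, so that

$$\max\{4E^2,\ d/(16E)\}\le\nu\le d/(8E).$$

We create a charge of order $x+\nu$ on a single stage.

Let $Y_e=\max\{P_{e-1},2^x\}$. Some stage $h$ satisfies $\tau_h\ge2^{4\nu}Y_h$. If not, then $Y_{e+1}\le2^{5\nu}Y_e$ for all $e$, giving the contradiction $L\le2^{x+5\nu E}\le2^{\ell-1}$. Draw the amount

$$\mu_0=2^{x-\nu}/Y_h\in[2^{x-\nu-\ell},\,2^{-\nu}].$$

Use $E$ copies of the sequence of periods $2^{x-\nu-yb}$, for $y=0,\dots,\lceil(\ell+\nu)/b\rceil$. Their total length is at most $2E\,2^{x-\nu}\le2^x$.

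For each $e<h$, give stage $e$ the longest period in copy $e$ that does not exceed $\tau_e\mu_{e-1}$, and let $\mu_e$ be the amount moved. Inductively, $2^{-(e-1)b}\mu_0\le\mu_{e-1}\le\mu_0$. Since $1\le\tau_e\le Y_h$, we have

$$2^{x-2\nu-\ell}\le\tau_e\mu_{e-1}\le2^{x-\nu}.$$

The required period therefore exists, and $2^{-b}\mu_{e-1}\le\mu_e\le\mu_{e-1}$. The old charge absorbs all other periods.

The amount reaching buffer $h$ satisfies $\tau_h\mu_{h-1}\ge2^{x+2\nu}$. Rounding it down to a power of two gives the new charge.

Repeat until $d\le32E^3\le2q_0$. One repetition uses at most $E(\ell/b+E+2)=O(E^3\ell/d)$ periods, because $d\le\ell+4$. It multiplies $d$ by at most $1-1/(16E)$. Hence $\sum1/d\le1/(2E^2)$, and there are $O(E\ell)$ periods in all.

The successive values of $d/(16E)$ exceed 8 and differ by at least $1/2$. Therefore $\sum2^{-\nu}\le2^{-8}/(1-2^{-1/2})<1/64$. ∎

The next lemma halves the distance between the order and $\ell$. It selects a block by a discrete form of Riesz's rising sun argument, and supplies that block according to a binary counter.

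**Lemma 5.** *Let $q$ be a power of two with $16\le q\le q_0$. There is a sequence of $O(E\log E)$ rounds and at most $q$ single periods, independent of the line, that turns any charge of order $\ell-2q$ into one of order $\ell-q$. At most $2^{4-q/2}$ is drawn.*

*Proof.* For an integer $p\le\ell-1$, let $h(p)$ be the least $e$ with $P_e>2^p$. Moving an amount $\mu$ forward to a buffer numbered at most $h(p)$ takes time at most $\mu2^p$.

Put $D=2E/q$, and choose $p\le\ell-1$ to minimize $h(p)-Dp$. Comparison with $\ell-1$ and with $p-y$ gives

$$p\ge\ell-1-q/2,\qquad h(p)-h(p-y)\le Dy\quad(y=0,1,\dots).\tag{6}$$

The block $\mathbf B=\{h(p-8),\dots,h(p)\}$ has at most $\lfloor8D\rfloor+1$ stages, and $\tau(\mathbf B)>2^p-2^{p-8}\ge2^{p-1}$.

Put $x_t=\ell-2q+t$. For $s=1,\dots,q$, draw a *package* of amount $2^{x_s+2-p}$. Package $s$ suffices for a charge of size $2^{x_s+1-p}$ on $\mathbf B$, which has order $x_s$. By (6), the packages total at most $2^{4-q/2}$.

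We perform steps $t=0,\dots,q-1$, of lengths $2^{x_t}$. Step 0 spends the given charge, and step $t\ge1$ spends the charge made from package $t$. Let $v_t$ be the largest power of two dividing $t$, with $v_0=q$. In step $t$, job $J_0$ makes the following moves.

- Each package $s$ with $t<s\le t+v_t$ moves to buffer $h(p-8(s-t))$. In particular, package $t+1$ reaches the entry of $\mathbf B$.
- The auxiliary lots of the next charge are taken from package $t+1$ and moved to their buffers.

The destinations of a package are nondecreasing in $t$, so all moves are forward. We perform them together in stage order, with at most one operation per stage. Their duration is at most

$$\sum_{y\ge1}2^{x_t+y+2-p}\,2^{p-8y}+\tfrac1{16}\,2^{x_t+2-p}\,2^p=2^{x_t}\left(\tfrac4{127}+\tfrac14\right)<2^{x_t-1}.$$

For $t=0$, Lemma 3 applies with $a=b=E$.

For $t\ge1$, every package moved in step $t$ was also moved in step $t-v_t$, since $v_{t-v_t}\ge2v_t$. It therefore lies at or beyond buffer $h(p-16v_t)$. Thus $J_0$ uses only stages $h(p-16v_t),\dots,h(p)-1$. By (6), Lemma 3 applies with

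$$a_t=\lfloor16Dv_t\rfloor,\qquad b_t=\lfloor8D\rfloor.$$

These parameters do not depend on the line.

It remains to count rounds. Each value $v\le q/2$ of $v_t$ occurs $q/(2v)$ times, and so contributes at most $16E$ to $\sum_{t\ge1}a_t$. It contributes nothing unless $v\ge q/(32E)$, which leaves $O(\log E)$ values. Also $\sum_{t\ge1}Hb_t\le16EH$, and step 0 has $O(EH)$ rounds. The total is $O(E\log E)$. ∎

### 4.4. The complete grid

*Proof of the upper bound in Theorem 1.*

*First part.* Apply Lemma 4, and then Lemma 5 for $q=q_0,q_0/2,\dots,16$. This gives a charge of order $\ell-16$.

Spend it in an $(\ell-16,E,E)$-step to place a charge of size $2^{-13}$ on the whole line. Lemma 3 applies because the main lot stays in buffer 1 and moving the auxiliary lots takes time at most $2^{-17}L$. The total amount drawn is at most

$$\tfrac1{16}+\tfrac1{64}+\sum_{q=16,32,\dots}2^{4-q/2}+2^{-12}<\tfrac14.$$

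After a time $T_0$ that is independent of the line, we have therefore reached a state $\boldsymbol u^-$ with all $u^-_e\le1/4$. In this state, the lots $\lambda_g$ lie at the entries of a chain $\mathbf B_1\supset\dots\supset\mathbf B_G$ for the whole line.

*Last part.* Apply the same construction to the reversed line $\tau_m,\dots,\tau_1$, using the mirror image of this chain for the final charge. Read the assignment backwards in time, replacing each state $\boldsymbol u'$ by $u_e=1-u'_{m+1-e}$. This preserves (4) and exchanges entries with exits.

The reversed sequence of periods thus leads from a state $\boldsymbol u^+$ to $(1,\dots,1)$. All $u_e^+\ge3/4$, and in state $\boldsymbol u^+$ the lots $\lambda_g$ lie at the exits of the blocks $\mathbf B_g$.

*Middle part.* Let $J_1,\dots,J_G$ be the jobs of the charge in state $\boldsymbol u^-$. Let $J_0$ run the stages in order, stage $e$ for time

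$$\tau_e\Big(u_e^+-u_e^--\sum_{g:\,e\in\mathbf B_g}\lambda_g\Big)>0,$$

using all material outside the charge. Its initial buffer contents are those of $\boldsymbol u^-$ less the lots at the entries. Its final contents are those of $\boldsymbol u^+$ less the lots at the exits. Both are nonnegative. Each buffer first gains and then loses material, so $J_0$ is a valid job.

The jobs have total duration $L-2T_0$. Let $M$ be the largest power of two with $M\le2^{-20}L/(HE)$. Then (5) holds. Divide $L-2T_0$ into $O(HE)$ rounds of length $M$, the last possibly shorter. By Lemma 2, all this time can be assigned to the jobs. It equals their total duration, so all jobs finish and the state is exactly $\boldsymbol u^+$.

*Resolution and size.* We have $E\le L$ and $q_0<32\ell$. Hence all lots of charges, packages, single periods and round lengths above are integer multiples of a power of two $\delta\le1$ that depends only on $E$ and $L$, with $\log(1/\delta)=O(\ell)$. All operation durations are then multiples of $\delta$. For the middle part, this also uses the fact that $\tau_eu_e^-$ and $\tau_e(1-u_e^+)$ are sums of period lengths.

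Each round has $O(\ell)$ periods, and Lemma 5 is used $O(\Lambda)$ times. The grid therefore has $O(E\Lambda\ell\log E)$ periods. It serves every line, so it is universal by Proposition 1. ∎

## 5. Lower bound

### 5.1. Exact totals

The first estimate is the counting argument for exact change (Patt-Shamir et al., 2000). We give the proof because our periods may have real lengths.

**Lemma 6.** *For $E\ge2$, we have $N(E,L)\ge(E-1)\ln\big(1+L/(E-1)\big)$.*

*Proof.* Sort the periods of a universal grid as $a_1\le\dots\le a_N$, and let $T_n=a_1+\dots+a_n$. We claim that $T_{n-1}\ge(E-1)(a_n-1)$.

Put $y=\lceil a_n\rceil-1$. We may assume that $y\ge1$. If $(E-1)y\ge L$, some line has all $\tau_e\le y<a_n$ and cannot be served. Otherwise consider the line $(y,\dots,y,L-(E-1)y)$. Its first $E-1$ stages can use only periods shorter than $a_n$, which proves the claim.

It follows that $T_n+E-1\le\big(1+\frac1{E-1}\big)(T_{n-1}+E-1)$. Iterating gives the bound. ∎

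### 5.2. Inventory constraints

We next show that each of several disjoint time windows must contain $\Omega(E\log L)$ periods.

**Lemma 7.** *Let $L\ge E^2$, $s=E-2$ and $r=\lfloor(\log L)/4\rfloor$. Let $\varepsilon=2^{-y}$, where $4\le y\le\min\{2s,r\}$. Every $(E,L)$-universal grid has at least $sr/126$ periods contained in the window $[\varepsilon^2L/2,\ 4\varepsilon L]$.*

*Proof.* Number the stages $0,\dots,s+1$. Put $\tau_0=\lfloor\varepsilon L\rfloor\ge\varepsilon L/2$, and take any $\tau_1,\dots,\tau_s\in\{1,2,4,\dots,2^{r-1}\}$. These $s$ numbers have sum at most $E2^r\le L^{3/4}\le\varepsilon L$. The last stage receives the remainder of $L$. Fix an assignment that serves this line.

A period assigned to stage $e$ raises $u_e$ from some $\alpha$ to some $\beta$. Call $(\alpha,\beta]$ its *segment*. The segments of each stage partition $(0,1]$. By (4), if segments of stages $e-1$ and $e$ intersect, the period of the former comes first.

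*A random chain of segments.* Choose $z_s$ uniformly in $(\varepsilon,2\varepsilon)$. For $e=s,\dots,1$, let $\mathbf A_e$ be the segment of stage $e$ containing $z_e$, and choose $z_{e-1}$ uniformly in $\mathbf A_e\cap(\varepsilon,1]$. Consecutive segments intersect, so their periods satisfy $n_1<\dots<n_s$.

These periods lie in the window. Before period $n_1$ we must have $u_0>\varepsilon$, so time at least $\varepsilon^2L/2$ has elapsed. At the end of period $n_s$ we still have $u_{s+1}<2\varepsilon$, so the elapsed time is at most $\varepsilon L+\varepsilon L+2\varepsilon L$.

*A lower bound for every line.* Let $x_e=\Delta_{n_e}/\tau_e$ be the length of $\mathbf A_e$, and let $x'_e$ be the length of $\mathbf A_e\cap(\varepsilon,1]$. Each resampling averages a density over intervals, so every $z_e$ has density at most $1/\varepsilon$.

The two lengths differ only for a segment with $\varepsilon$ in its interior, and each stage has at most one such segment. If its lengths are $x$ and $x'$, then $x\le x'+\varepsilon$, and it is chosen with probability at most $x'/\varepsilon$. Thus

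$$\mathbb E\ln(x_e/x_e')\le(x'/\varepsilon)\ln(1+\varepsilon/x')\le1.$$

Jensen's inequality gives

$$\mathbb E\prod_{e=2}^s\frac{x_e'}{x_e}\ge\exp(-s)\ge3^{-s}.\tag{7}$$

A given segment $\mathbf A_s$ has probability at most $\min\{1,x_s/\varepsilon\}\le\sqrt{x_s/\varepsilon}$. A given chain therefore has probability at most

$$\sqrt{x_s/\varepsilon}\ \prod_{e=2}^s\frac{\min\{x_{e-1},x_e\}}{x_e'}.\tag{8}$$

Put $\omega(\alpha,\beta)=\min\{\alpha,\beta\}/\sqrt{\alpha\beta}$ and $x_0=1$. Substitute (8) into (7). The factors $x'_e$ cancel and the square roots telescope. Since $\omega(1,x_1)=\sqrt{x_1}$ for $x_1\le1$, we obtain

$$3^{-s}\sqrt\varepsilon\ \le\sum_{n_1<\dots<n_s}\ \prod_{e=1}^s\omega(x_{e-1},x_e),\qquad x_e=\Delta_{n_e}/\tau_e.\tag{9}$$

Here we have extended the sum to all increasing tuples of periods in the window. The right-hand side no longer depends on the assignment.

*Averaging over lines.* Choose $\tau_1,\dots,\tau_s$ independently and uniformly from their $r$ possible values. For all $\alpha,\beta>0$,

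$$\sum_{t\in\mathbf Z}\omega(\alpha,2^t\beta)\le\frac2{1-2^{-1/2}}<7.$$

Averaging a term of (9) over $\tau_s$, then over $\tau_{s-1}$, and so on, therefore gives at most $(7/r)^s$. Let the window contain $N'$ periods. Since $\sqrt\varepsilon\ge2^{-s}$,

$$6^{-s}\le\binom{N'}s\Big(\frac7r\Big)^s\le\Big(\frac{21N'}{sr}\Big)^s.$$

Hence $N'\ge sr/126$. ∎

*Proof of the lower bound in Theorem 1.* If $\min\{E,\log L\}<16$, then $\Lambda<4$. Lemma 6 suffices in this case, because $L/(E-1)\ge\sqrt L$.

Otherwise $s\ge E/2$ and $r\ge\max\{4,(\log L)/8\}$. Apply Lemma 7 with $y=4,16,64,\dots$, up to $\min\{2s,r\}$. The windows are disjoint, since $4\cdot2^{-4y}<2^{-2y}/2$. There are $\Omega(\Lambda)$ of them, and each contains $\Omega(E\log L)$ periods. ∎

Without condition (4), $O(E\log L)$ periods suffice by Section 2.3. Inventory constraints therefore cost a factor $\Omega(\Lambda)$, even for serial processes carried out in a single unit.

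## 6. Discussion

### 6.1. Geometric illustration

For $E=2$, condition (4) describes a triangle. An assignment is a staircase in this triangle from $(0,0)$ to $(1,1)$.

The grid $(1,1,2,2,1,1)$ is $(2,8)$-universal. Only the lines $(3,5)$ and $(5,3)$ switch at a time missing from the grid. For the first, assign the periods to stages $1,2,1,2,2,2$. The staircase passes through $(1/3,0)$, $(1/3,1/5)$ and $(1,1/5)$. The second follows by reversal.

The analogous grid $(1,1,2,4,4,2,1,1)$ has every integer up to 16 as a subset sum, but it does not serve the line $(5,11)$. Stage 1 must take the first period and stage 2 the last. If stage 1 takes a period of length 4, the staircase visits $(1/5,3/11)$. Otherwise stage 1 finishes in the sixth or seventh period, and the staircase visits $(3/5,9/11)$ or $(4/5,10/11)$. All three points lie outside the triangle.

### 6.2. Tightness of the formulation

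Consider a horizon divided into intervals by delivery dates, with (3) imposed both before and after each delivery.

**Corollary 1.** *Suppose that the cost depends only on the plans of the intervals and on shipments and inventories at delivery dates. Replace the $L$ equal periods of each interval by an $(E,L)$-universal grid. Then the value of the LP-relaxation is unchanged. If the original MIP has an optimal solution with at most $E$ campaigns per interval, the integrality gap does not increase.*

*Proof.* In a relaxed solution, replace $W_{in}$ by its time average over each interval. The plans are unchanged and inventories move along line segments, so the resulting solution is feasible on either grid. The second statement follows by applying Definition 1 to each interval. ∎

The bound on campaigns can be derived from safety stocks. Let $\phi_k$ be the sum of the rates of all tasks that produce or consume chemical $k$.

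**Corollary 2.** *Let $\eta=1$, let the rates be positive integers, and let $Q$ be a positive integer. There is a grid, of size polynomial in $Q$ and the encoding length of the rates, on which (1)–(3) attain every integral plan of the LP-relaxation that satisfies the following condition: each chemical that is both produced and consumed has initial and final inventories in $[\phi_k/Q,\ \zeta_k-\phi_k/Q]$.*

*Proof.* Divide the interval into $Q$ equal windows. In each window, let every unit run its tasks consecutively, task $i$ for time $X_i/(Q\rho_i)$. These fit by the relaxation of (1).

At the ends of the windows, inventories lie between their initial and final values. Within a window they change by at most $\phi_k/Q$, and they are monotone for chemicals that are only produced or only consumed. Thus (3) holds.

This schedule has at most $E=Q(|\mathbf I|+1)$ campaigns and lies on $L=E^2\operatorname{lcm}(\boldsymbol\rho)$ equal periods. Apply Theorem 1. ∎

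### 6.3. Holding costs and practical limits

Holding costs $\theta_k\ge0$ that accrue continuously are not preserved exactly, but the error can be controlled. Divide the interval into $Q$ equal windows and place an $(E,L)$-universal grid in each. The original schedule also lies on $QL$ equal periods, so Definition 1 applies in every window.

Only windows with a change of campaign in their interior need rearranging, and there are at most $E-1$ of them. In each, the inventory of chemical $k$ deviates from the original by at most $\phi_k\eta/Q$. The plan remains exact, and the holding cost changes by at most

$$(E-1)\,(\eta/Q)^2\sum_k\theta_k\phi_k.$$

The constants in Section 4 are large. Much smaller grids suffice if the whole plant has some idle time. Suppose that it is idle in more than $(E+1)M$ of the $L$ periods, where $M$ is a positive integer. The rule of Lemma 2 then applies with $\delta=1$, taking the active campaigns as $J_0$ and the idle time as $J_1$. It needs at most $\lceil L/M\rceil(\lfloor\log M\rfloor+1)$ periods. For $L=10^9$, $E=9$ and more than 10% idle time, this is 2400 periods.

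Both constructions introduce short runs and additional switches. They do not apply to models with changeover times, changeover costs, or minimum run lengths. They also bound only the size of the MIP, not its solution time.

## 7. Conclusions

For continuous processes without changeovers, a fixed grid of $O(E\log^2E\,\log L)$ unequal periods reproduces every plan attainable with at most $E$ campaigns on $L\ge E^2$ equal periods. It does so without extra storage or idle time. The logarithmic dependence on $L$ is optimal, and inventory constraints make the problem strictly harder than that of exact change. A factor $\log E$ remains between the upper and lower bounds, and we leave its removal open.

## References

Boland, N., Hewitt, M., Marshall, L., & Savelsbergh, M. (2017). The continuous-time service network design problem. *Operations Research*, 65, 1303–1321.

Hall, L. A., Schulz, A. S., Shmoys, D. B., & Wein, J. (1997). Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22, 513–544.

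Kondili, E., Pantelides, C. C., & Sargent, R. W. H. (1993). A general algorithm for short-term scheduling of batch operations. I. MILP formulation. *Computers and Chemical Engineering*, 17, 211–227.

Maravelias, C. T., & Papalamprou, K. (2009). Polyhedral results for discrete-time production planning MIP formulations for continuous processes. *Computers and Chemical Engineering*, 33, 1890–1904.

Patt-Shamir, B., Tsiounis, Y., & Frankel, Y. (2000). Exact analysis of exact change: The k-payment problem. *SIAM Journal on Discrete Mathematics*, 13, 436–453.

Sager, S., Bock, H. G., & Diehl, M. (2012). The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 133, 1–23.

Stevenson, Z., Fukasawa, R., & Ricardez-Sandoval, L. (2020). A dynamic approach to selecting time points for short-term scheduling with application to multipurpose facilities. *Industrial & Engineering Chemistry Research*, 59.

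Velez, S., & Maravelias, C. T. (2013). Multiple and nonuniform time grids in discrete-time MIP models for chemical production scheduling. *Computers and Chemical Engineering*, 53, 70–85.

Velez, S., & Maravelias, C. T. (2015). Theoretical framework for formulating MIP scheduling models with multiple and non-uniform discrete-time grids. *Computers and Chemical Engineering*, 72, 233–254.
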